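# The Price of Unsynchronized Penalty Updates in Consensus ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive consensus ADMM lets each of $N$ nodes tune its own penalty parameter, but its convergence theory charges all nodes to one shared adaptation budget. We determine what happens when each node has a budget of its own. After $k$ iterations, the worst-case growth of the error on convex problems is $\exp(\Theta(\min\{N,k^{2/3}\}))$. On problems with condition number $\kappa$, the worst-case iteration complexity is $\Theta(\sqrt\kappa\,(\min\{N,\kappa\}+\log(1/\epsilon)))$, which reaches $\kappa^{3/2}$ and can exceed that of gradient descent. The lower bounds hold for ridge regression, with each node changing its penalty at most once. We also show that the constant in the $O(1/k)$ rate of adaptive consensus ADMM must be exponential in $N$, even if every node merely halves its penalty once.

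## 1. Introduction

Distributed model fitting is often posed as the consensus problem

$$\min_{u_i,v\in\mathbb R^d}\ \sum_{i=1}^N f_i(u_i)+g(v)\quad\text{subject to}\quad u_i=v, \tag{1}$$

where node $i$ holds the loss $f_i$ and a server holds the regularizer $g$. The alternating direction method of multipliers (ADMM) is a standard solver for (1) (Boyd et al., 2011), and its speed depends heavily on its penalty parameters.

Xu et al. (2017) allow node $i$ to use its own penalty $\tau_i^k$ at iteration $k$. They prove an ergodic $O(1/k)$ rate whose constant contains the factor

$$C^\Pi=\exp\Big(\sum_{k\ge1}\max_i\theta_i^k\Big),\qquad \theta_i^k=\big|\log(\tau_i^k/\tau_i^{k-1})\big| . \tag{2}$$

Suppose that each node halves its penalty once. Then $C^\Pi=2$ if the nodes act together, and $C^\Pi=2^N$ if they take turns. The second value looks like an artifact of the proof, since every penalty stays within a factor of two of its initial value. It is natural to ask whether $\sum_k\max_i$ can be replaced by $\max_i\sum_k$. Each node could then spend its budget whenever its own data call for a change.

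We show that this replacement fails, and we find its worst-case cost. Suppose that $\sum_k\theta_i^k\le V$ on every node, for a fixed $V>0$. Let $E_k$ be the squared primal-dual error in the metric of Xu et al. (2017). Table 1 lists our results.

**Table 1.** Worst-case behavior with a budget $V$ per node. Implied constants depend only on $V$.

| Penalties | Quantity | Worst case | Theorems |
|---|---|---|---|
| nondecreasing | $E_k/E_0$ | at most $e^V$ | 2 |
| nonincreasing | $E_k/E_0$, uniformly in $N$ | $O(k^2)$, with sharp exponent | 2, 3 |
| nonincreasing or arbitrary | $\sup_kE_k/E_0$ | exactly $e^{NV}$ | 1, 3 |
| nonincreasing or arbitrary | constant of the $O(1/k)$ feasibility rate, $N\ge2$ | $\Theta(e^{NV/2})$ | 2, 3 |
| arbitrary | $\log(E_k/E_0)$, for large $N$ and $k$ | $\Theta(\min\{N,k^{2/3}\})$ | 1, 4 |
| arbitrary | iterations until $E_k\le\epsilon E_0$ | $\Theta(\sqrt\kappa(\min\{N,\kappa\}+\log\frac1\epsilon))$ | 5 |

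The upper bounds rest on the fact that a small set of nodes needs many iterations to collect a large share of the error. The lower bounds pass the error along a chain of nodes, and lower a penalty just when its node holds that error.

## 2. Related work

Convergence with varying penalties is usually proved by assuming that their changes are summable (He et al., 2000; Lorenz & Tran-Dinh, 2019; Atenas et al., 2025). For matrix penalties and variable metrics, each change is measured in the operator order, which leads to products like (2) (Combettes & Vũ, 2014; Davis, 2015; Gonçalves et al., 2017; Xu et al., 2017). Xiao & Razaviyayn (2026) relax summability for a scalar penalty, assuming bounded iterates. Song et al. (2015) give each edge of a network a separate adaptation budget, with a different accounting from ours.

Besides Xu et al. (2017), the closest work is Zaupa & Johansson (2026), who study per-constraint penalties for quadratic programs. They prove convergence when updates are infrequent enough for the contraction of ADMM to offset the expansion of the metric. They also charge each update for its worst coordinate. We show that these charges can accumulate even when no node is updated twice, and we give a sharp limit on the accumulation that is independent of $N$.

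Lower bounds for a constant penalty appear in Nishihara et al. (2015), Giselsson & Boyd (2017) and Chen et al. (2026). The last of these uses the slow rotation produced by nearly parallel subspaces, and our examples couple many slow rotations. We borrow resonant energy exchange and parametric amplification from classical mechanics (Landau & Lifshitz, 1976), and the invariant cone argument from dynamical systems. We know of no earlier lower bound for per-node budgets.

## 3. Consensus ADMM

Let $f_i$ and $g$ be closed, proper and convex. With positive penalties $T^k=(\tau_1^k,\dots,\tau_N^k)$, the iteration is

$$
\begin{aligned}
u_i^{k+1}&=\arg\min_u\ f_i(u)+\tfrac{\tau_i^k}{2}\|v^k-u+\lambda_i^k/\tau_i^k\|^2,\\
v^{k+1}&=\arg\min_v\ g(v)+\sum_i\tfrac{\tau_i^k}{2}\|v-u_i^{k+1}+\lambda_i^k/\tau_i^k\|^2,\\
\lambda_i^{k+1}&=\lambda_i^k+\tau_i^k(v^{k+1}-u_i^{k+1}).
\end{aligned}\tag{3}
$$

Its optimality conditions are

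$$\lambda_i^{k+1}-\tau_i^k(v^{k+1}-v^k)\in\partial f_i(u_i^{k+1}),\qquad-\sum_i\lambda_i^{k+1}\in\partial g(v^{k+1}). \tag{4}$$

Write $z=(v,\lambda)$. We assume there is a saddle point $z^*$, meaning that $\lambda_i^*\in\partial f_i(v^*)$ and $-\sum_i\lambda_i^*\in\partial g(v^*)$. The error is

$$E_k=\|z^k-z^*\|_{T^k}^2,\qquad \|z\|_T^2=S\|v\|^2+\sum_i\|\lambda_i\|^2/\tau_i,\qquad S=\sum_i\tau_i .$$

We take $E_0>0$, and write $\bar v^k$ and $\bar u_i^k$ for the averages of iterates $1,\dots,k$.

## 4. Convergence analysis

### 4.1 Preliminaries

**Assumption 1.** Every node satisfies $\sum_{k\ge1}\theta_i^k\le V$.

**Assumption 2.** For some $\kappa\in[1,\infty]$, each $f_i$ is $(\tau_i^0/\sqrt\kappa)$-strongly convex and has a $(\tau_i^0\sqrt\kappa)$-Lipschitz gradient. The value $\kappa=\infty$ imposes no condition.

Assumption 2 holds when $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, $L_i/\mu_i\le\kappa$, and node $i$ starts from the standard tuned penalty $\sqrt{\mu_iL_i}$. The later penalties may come from any rule.

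**Notation.** Set $R=e^V$ and $q=\exp(-1/(4R\sqrt\kappa))$. Assumption 1 gives $\tau_i^0/R\le\tau_i^k\le R\tau_i^0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $V$. By translating the variables and adding linear terms to $f_i$ and $g$, we may assume $z^*=0$.

The first estimate below is a form of the usual contraction property; see Zaupa & Johansson (2026) for the quadratic case. The second limits how fast a single multiplier can grow.

**Lemma 1.** *Under Assumptions 1 and 2,*

$$\|z^{k+1}\|_{T^k}\le q\|z^k\|_{T^k}, \tag{5}$$

$$\|\lambda_i^{k+1}\|\le q\|\lambda_i^k\|+\tau_i^k\big(q\|v^k\|+\|v^{k+1}\|\big). \tag{6}$$

*Proof.* If $f$ is $\mu$-strongly convex and $L$-smooth, then $2\operatorname{prox}_{f/\tau}-I$ has Lipschitz constant at most $\max\{\frac{L-\tau}{L+\tau},\frac{\tau-\mu}{\tau+\mu}\}$ (Giselsson & Boyd, 2017). So $\mathcal R_i=2\operatorname{prox}_{f_i/\tau_i^k}-I$ is $\chi$-Lipschitz, where $\chi=\frac{a-1}{a+1}$ and $a=R\sqrt\kappa$. For $\kappa=\infty$ this holds with $\chi=1$. Also $\mathcal R_i(0)=0$.

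With $\nu_i=\lambda_i^k/\tau_i^k$, the iteration (3) gives

$$v^{k+1}-\lambda_i^{k+1}/\tau_i^k=u_i^{k+1}-\nu_i=\tfrac12(v^k-\nu_i)+\tfrac12\mathcal R_i(v^k+\nu_i). \tag{7}$$

We have $\frac{1+\chi^2}{2}=1-\frac{2a}{(a+1)^2}\le1-\frac1{2a}\le q^2$. The Cauchy–Schwarz inequality and the parallelogram law therefore yield

$$\|v^{k+1}-\lambda_i^{k+1}/\tau_i^k\|^2\le q^2(\|v^k\|^2+\|\nu_i\|^2).$$

This implies (6). To obtain (5), multiply by $\tau_i^k$, sum over $i$, and use $\langle v^{k+1},\sum_i\lambda_i^{k+1}\rangle\le0$. The last inequality follows from (4) and $0\in\partial g(0)$. ∎

### 4.2 Arbitrary penalties

**Theorem 1.** *Under Assumptions 1 and 2, with $A=11Ve^{4V}$,*

$$E_k\le\exp\Big(\min\{NV,\ (A+2)k^{2/3}\}-\frac{k}{2e^V\sqrt\kappa}\Big)E_0 .$$

*Proof.* Put $\tilde E_k=q^{-2k}E_k$. By (5), $\tilde E_k\le\exp(\max_i\theta_i^k)\tilde E_{k-1}$. Hence $\tilde E_k\le C^\Pi E_0\le e^{NV}E_0$.

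For the other bound, define

$$F_k=\sum_{t<k}\tilde E_t^{1/2},\qquad\pi_i=\frac{\tau_i^0}{S^0},\qquad\pi_i'=\frac{\|\lambda_i^0\|^2}{\tau_i^0E_0}.$$

Then $\sum_i\pi_i=1$ and $\sum_i\pi_i'\le1$. Since $S^t\ge S^0/R$, inequality (5) shows that $q^{-t}\|v^t\|$ and $q^{-t-1}\|v^{t+1}\|$ are both at most $(R\tilde E_t/S^0)^{1/2}$. Iterating (6) gives

$$q^{-k}\|\lambda_i^k\|\le\|\lambda_i^0\|+2R^{3/2}\tau_i^0F_k/\sqrt{S^0}.$$

For $k\ge1$ we have $F_k^2\ge\max\{E_0,\tilde E_{k-1}\}$, and so

$$q^{-2k}\|\lambda_i^k\|^2/\tau_i^0\le(2\pi_i'+8R^3\pi_i)F_k^2,\qquad q^{-2k}\tau_i^0\|v^k\|^2\le R\pi_iF_k^2 .$$

The mean value theorem gives $|\tau_i^k-\tau_i^{k-1}|\le R\tau_i^0\theta_i^k$ and $|1/\tau_i^k-1/\tau_i^{k-1}|\le R\theta_i^k/\tau_i^0$. Comparing $\|z^k\|^2_{T^k}$ with $\|z^k\|^2_{T^{k-1}}$ and applying (5), we get

$$\tilde E_k\le\tilde E_{k-1}+\alpha_kF_k^2,\qquad\alpha_k=R\sum_i\theta_i^k(2\pi_i'+9R^3\pi_i).$$

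The coefficient $\alpha_k$ averages the changes over the nodes with fixed weights. Assumption 1 therefore gives $\sum_k\alpha_k\le A$, whatever the value of $N$.

For $h\ge1$, let $\Phi_k=\tilde E_k+F_k^2/h^2$. Since $F_k=F_{k-1}+\tilde E_{k-1}^{1/2}$,

$$\Phi_k\le(1+\alpha_kh^2)\big(\tilde E_{k-1}+F_k^2/h^2\big)\le(1+\alpha_kh^2)(1+2/h)\Phi_{k-1}.$$

As $\Phi_0=E_0$, it follows that $\tilde E_k\le\exp(Ah^2+2k/h)E_0$. Take $h=k^{1/3}$. ∎

### 4.3 Monotone penalties and averaged iterates

Increasing penalties keep the error under control, and decreasing penalties keep the residuals under control. Part (b) below extends the residual monotonicity argument of He & Yuan (2015).

**Theorem 2.** *Suppose Assumption 1 holds, and let $k\ge1$.*

*(a) If every $\tau_i^k$ is nondecreasing in $k$, then $E_k\le e^VE_0$.*

*(b) If every $\tau_i^k$ is nonincreasing in $k$, then $E_k\le Ck^2E_0$.*

*(c) In all cases, $\max_i\sqrt{\tau_i^0}\,\|\bar v^k-\bar u_i^k\|\le Ce^{NV/2}\sqrt{E_0}/k$.*

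*Proof.* (a) By (5), $E_k\le(S^k/S^{k-1})E_{k-1}$, and the product telescopes.

(b) Let $r_i^k=v^k-u_i^k$ and $\Delta^k=v^k-v^{k-1}$. Define

$$G_k=\sum_i\tau_i^{k-1}(\|r_i^k\|^2+\|\Delta^k\|^2)=\|z^k-z^{k-1}\|^2_{T^{k-1}}.$$

Put $\xi_i=r_i^{k+1}-\Delta^{k+1}$ and $a_i=(\tau_i^{k-1}/\tau_i^k)\Delta^k$. By (4), monotonicity of $\partial f_i$ reads $\langle\xi_i+a_i,\ r_i^k-\xi_i\rangle\ge0$. Equivalently, $\|\xi_i-\frac12(r_i^k-a_i)\|\le\frac12\|r_i^k+a_i\|$, which implies $\|\xi_i\|^2\le\|r_i^k\|^2+\|a_i\|^2$.

Monotonicity of $\partial g$ gives $\sum_i\tau_i^k\langle r_i^{k+1},\Delta^{k+1}\rangle\le0$. Hence

$$G_{k+1}\le\sum_i\tau_i^k\|\xi_i\|^2\le\sum_i\tau_i^k\|r_i^k\|^2+\sum_i\frac{(\tau_i^{k-1})^2}{\tau_i^k}\|\Delta^k\|^2 .$$

For nonincreasing penalties, $(\tau_i^{k-1})^2/\tau_i^k\le\tau_i^{k-1}+R(\tau_i^{k-1}-\tau_i^k)$. Therefore

$$G_{k+1}\le\big(1+R(1-S^k/S^{k-1})\big)G_k\le(S^{k-1}/S^k)^RG_k .$$

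Thus $G_k\le R^RG_1\le4R^RE_0$. The norms $\|\cdot\|_{T^t}$ agree up to a factor $\sqrt R$, so the triangle inequality proves (b).

(c) Summation by parts in the multiplier update gives

$$k(\bar v^k-\bar u_i^k)=\frac{\lambda_i^k}{\tau_i^{k-1}}-\frac{\lambda_i^0}{\tau_i^0}+\sum_{t=1}^{k-1}\Big(\frac1{\tau_i^{t-1}}-\frac1{\tau_i^t}\Big)\lambda_i^t . \tag{8}$$

The absolute values of the coefficients sum to at most $R(2+V)/\tau_i^0$. Theorem 1 gives $\|\lambda_i^t\|^2\le R\tau_i^0e^{NV}E_0$, and (c) follows. ∎

## 5. A chain that amplifies the error

We now build problems on which (3) behaves like a chain of weakly coupled oscillators. Each oscillator consists of one coordinate of $v$ and the multiplier of one group of nodes. The penalty of the group sets its frequency. Changing that penalty tunes the oscillator to its successor and detunes it from its predecessor, so the error moves forward.

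In this section we fix $\rho>1$, and $C$ depends only on $\rho$.

### 5.1 The problem

Choose disjoint groups of nodes of sizes $p_1,\dots,p_m\ge1$, and call the remaining nodes *spare*. Choose scales $\beta_j\in(0,1]$ and a coupling $0<\sigma\le(1-\rho^{-1/2})/2$ such that $1/(4\sigma)$ is an integer. In $\mathbb R^{m+3}$, with orthonormal basis $e_0,\dots,e_{m+1},e_\perp$, define the unit vectors

$$n_j=\beta_j\frac{e_j+\sigma e_{j-1}+\sigma e_{j+1}}{\sqrt{1+2\sigma^2}}+\sqrt{1-\beta_j^2}\;e_\perp .$$

For finite $\kappa\ge1$, each node $i$ of group $j$ has the ridge regression loss

$$f_i(u)=\tfrac12(\kappa^{1/2}-\kappa^{-1/2})\langle n_j,u\rangle^2+\tfrac12\kappa^{-1/2}\|u\|^2 . \tag{9}$$

Spare nodes have only the second term. The regularizer $g$ is the indicator of the hyperplane $\langle e_\perp,v\rangle=0$. If all $\beta_j=1$, we delete the coordinate $e_\perp$ and have $g=0$.

All penalties start at $1$, so Assumption 2 holds, and $z^*=0$ is the only saddle point. Each group changes its penalty once, and is either *raised* to $\rho$ or *lowered* to $1/\rho$. Spare nodes never change.

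**Coordinates.** We work in the invariant subspace where $v\perp e_\perp$ and the nodes of group $j$ share a multiplier $\lambda_{(j)}$. Let $\tau_{(j)}$ be their penalty. We use as coordinates

$$x=\sqrt S\,v,\qquad Y_j=\sqrt{p_j/\tau_{(j)}}\;\lambda_{(j)},$$

together with the spare multipliers. In these coordinates $\|\cdot\|_T$ is the Euclidean norm.

Put $y_j=\langle n_j,Y_j\rangle$. Let $\Pi$ be the orthogonal projection onto the coordinates $x_0,\dots,x_{m+1},y_1,\dots,y_m$. We denote the corresponding unit vectors by $\mathbf x_j$ and $\mathbf y_j$.

**The iteration map.** For fixed penalties, one step of (3) is a linear map $M_\kappa$. Let $M$ be the map obtained when (9) is replaced by the indicator of $n_j^\perp$ and the spare losses are replaced by zero. Both maps are nonexpansive by (5). Define

$$\omega_j=\beta_j\sqrt{\frac{p_j\tau_{(j)}}{(1+2\sigma^2)S}},\qquad(Bx)_j=\omega_j(x_j+\sigma x_{j-1}+\sigma x_{j+1})\qquad(1\le j\le m),$$

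and set $\omega_j=0$ for all other $j$.

**Lemma 2.** *We have $\|M_\kappa-M\|\le2\rho/\sqrt\kappa$ and $M=M\Pi$. The map $\Pi M$ is given by*

$$x^+=x-B^T(y+Bx),\qquad y^+=y+Bx^+ . \tag{10}$$

*Proof.* The proximal map of (9) has eigenvalue $\tau/(\tau+\sqrt\kappa)$ along $n_j$ and eigenvalue $\tau/(\tau+1/\sqrt\kappa)$ on $n_j^\perp$. It is therefore within $\rho/\sqrt\kappa$ of $I-n_jn_j^T$. Likewise, the proximal map of a spare node is within $\rho/\sqrt\kappa$ of $I$. So the differences $\Delta u_i$ between the two local updates from a state $z$ satisfy

$$\sum_i\tau_i\|\Delta u_i\|^2\le2\rho^2\|z\|_T^2/\kappa .$$

Under both maps, $v^+\perp e_\perp$ and $\sum_i\lambda_i^+$ is parallel to $e_\perp$. By the first equality in (7), the left side above thus equals $\|(M_\kappa-M)z\|_T^2$. This proves the first claim.

Now put $w_j=\langle n_j,\tau_{(j)}v+\lambda_{(j)}\rangle$. For the map $M$, the iteration (3) reads

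$$v^+=v-\frac1S\sum_jp_jw_j(I-e_\perp e_\perp^T)n_j,\qquad\lambda_{(j)}^+=w_jn_j+\tau_{(j)}(v^+-v),$$

and each spare multiplier becomes $v^+-v$. These expressions depend only on $(x,y)$, so $M=M\Pi$. Rescaling them gives (10). ∎

### 5.2 Passing the error to the next group

For $1\le j<m$, we call link $j$ *resonant at frequency $\omega$* if

$$\omega_j=\omega_{j+1}=\omega,\qquad\omega_{j-1},\omega_{j+2}\in\{0,\ \omega\sqrt\rho,\ \omega/\sqrt\rho\},\qquad\omega_l\le\rho^{|l-j|}\omega\ \text{ for all }l .$$

**Lemma 3.** *Suppose link $j$ is resonant at a frequency $\omega\le\sigma^2$. Let $(\mathbf a,\mathbf b,\varphi)$ be one of*

$$(\mathbf x_j,\mathbf y_{j+1},0),\qquad(\mathbf y_j,\mathbf x_{j+1},0),\qquad(\mathbf y_j,\mathbf y_{j+1},\pi/2),$$

*and let $s=\lceil(\frac\pi{2\sigma}+\varphi)/\omega\rceil$. Then $\|M^s\mathbf a\mp\mathbf b\|\le C\sqrt\sigma$ for one choice of sign.*

*Proof.* On the range of $\Pi$, write (10) as $I+\Omega+Q$, where

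$$\Omega(x,y)=(-B^Ty,\ Bx),\qquad Q(x,y)=-\big(B^TBx,\ BB^T(y+Bx)\big).$$

Use complex coordinates $\zeta_l=x_l+\mathrm iy_l$, with $y_0=y_{m+1}=0$. Then

$$(\Omega\zeta)_l=\mathrm i\omega_l\zeta_l+\sigma\sum_{l'=l\pm1}\big(\mathrm i\omega_l\operatorname{Re}\zeta_{l'}-\omega_{l'}\operatorname{Im}\zeta_{l'}\big), \tag{11}$$

where nonexistent coordinates are omitted.

We construct an approximate solution of $\zeta'=\Omega\zeta$ with $\zeta(0)=\mathbf a$. Let $\psi=1$ if $\mathbf a=\mathbf x_j$, and $\psi=\mathrm i$ otherwise. Set

$$\zeta_j(t)=\psi e^{\mathrm i\omega t}\cos(\sigma\omega t),\qquad\zeta_{j+1}(t)=\mathrm i\psi e^{\mathrm i\omega t}\sin(\sigma\omega t).$$

For $(l,l')=(j-1,j)$ and $(l,l')=(j+2,j+1)$, set

$$\zeta_l(t)=\sigma\int_0^te^{\mathrm i\omega_l(t-t')}\big(\mathrm i\omega_l\operatorname{Re}\zeta_{l'}(t')-\omega\operatorname{Im}\zeta_{l'}(t')\big)\,dt' .$$

This is real when $\omega_l=0$, as required at the ends of the chain. All other coordinates are zero.

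The bracket in the integral is a combination of the four exponentials $e^{\pm\mathrm i\omega(1\pm\sigma)t'}$, with coefficients of modulus at most $C\omega$. Each of their frequencies differs from $\omega_l$ by at least $\omega(1-\rho^{-1/2})/2$. Integrating gives $|\zeta_{j-1}(t)|,|\zeta_{j+2}(t)|\le C\sigma$ for all $t$. Differentiating the formulas then gives $\|\zeta'\|\le C\omega$ and $\|\zeta''\|\le C\omega^2$.

The only terms of (11) that are missing from $\zeta'$ are those with $l'\in\{j-1,j+2\}$. Hence $\|\zeta'-\Omega\zeta\|\le C\sigma^2\omega$. Moreover, $\zeta$ is supported on four sites, $B$ is tridiagonal, and $\omega_l\le\rho^{|l-j|}\omega$. Hence $\|Q\zeta\|\le C\omega^2$. Taylor's formula and $\omega\le\sigma^2$ now give

$$\|\zeta(t+1)-\Pi M\zeta(t)\|\le C\sigma^2\omega .$$

The map $\Pi M$ is nonexpansive, $(\Pi M)^s=\Pi M^s$, and $s\le C/(\sigma\omega)$. Summing the one-step errors yields $\|\Pi M^s\mathbf a-\zeta(s)\|\le C\sigma$.

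At $t_*=(\frac\pi{2\sigma}+\varphi)/\omega$ we have $\sigma\omega t_*=\pi/2+\sigma\varphi$. We also have $e^{\mathrm i\omega t_*}=e^{\mathrm i\varphi}$, because $1/(4\sigma)$ is an integer. Since $|s-t_*|\le1$, the vector $\zeta(s)$ is within $C\sigma$ of the vector whose only nonzero entry is $\mathrm i\psi e^{\mathrm i\varphi}$ at site $j+1$. In each of the three cases, that vector is $\pm\mathbf b$.

Thus $\langle M^s\mathbf a,\pm\mathbf b\rangle\ge1-C\sigma$. Together with $\|M^s\mathbf a\|\le1$, this proves the lemma. ∎

### 5.3 Repeating the transfer

The next lemma prevents transfer errors from accumulating. This lets us keep $\sigma$ fixed as the chain grows.

**Lemma 4.** *Let $\gamma>1$ and $0<\eta\le1/10$ satisfy $\frac{1+\eta}{1-\eta}\le\sqrt\gamma$, and put $\delta=\eta^2/(4\sqrt\gamma)$. Let $\mathbf a_1,\dots,\mathbf a_m$ be unit vectors. Let $\gamma_1,\dots,\gamma_m\in\{1,\gamma\}$, with no two consecutive values equal to $1$. Suppose linear maps $A_1,\dots,A_{m-1}$ satisfy*

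$$\|A_j\mathbf a_j-\gamma_j\mathbf a_{j+1}\|\le\delta,\qquad\|A_jw\|\le(1+\delta)\|w\|\quad\text{for }w\perp\mathbf a_j .$$

*If $\|Z_1-\mathbf a_1\|\le\delta$ and $Z_{j+1}=A_jZ_j$, then $\langle Z_j,\mathbf a_j\rangle\ge(1-\eta)^j\prod_{l<j}\gamma_l$.*

*Proof.* Write $Z_j=b_j\mathbf a_j+w_j$ with $w_j\perp\mathbf a_j$. Put $r_j=\eta/2$ if $\gamma_j=\gamma$, and $r_j=\eta/(2\sqrt\gamma)$ otherwise. In both cases $\delta\le\eta r_j/2$.

We show by induction that $b_j>0$ and $\|w_j\|\le r_jb_j$. For $j=1$ this follows from $b_1\ge1-\delta\ge1-\eta$ and $\|w_1\|\le\delta$. If it holds for $j$, then

$$\|Z_{j+1}-\gamma_jb_j\mathbf a_{j+1}\|\le\big(\delta+(1+\delta)r_j\big)b_j\le(1+\eta)r_jb_j\le\eta b_j .$$

Hence $b_{j+1}\ge(1-\eta)\gamma_jb_j$ and $\|w_{j+1}\|/b_{j+1}\le\sqrt\gamma\,r_j/\gamma_j$.

If $\gamma_j=\gamma$, the last quantity is $\eta/(2\sqrt\gamma)\le r_{j+1}$. If $\gamma_j=1$, it is $\eta/2=r_{j+1}$. This completes the induction, and the lower bound on $b_j$ follows. ∎

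**The schedule.** Assume that no two consecutive groups are raised. Put $\mathbf a_j=\mathbf x_j$ if group $j$ is raised, and $\mathbf a_j=\mathbf y_j$ if it is lowered. Start from $z^0=\mathbf a_1$, so that $E_0=1$.

Group $j$ uses its new penalty at all iterations $k\ge t_j$, where $t_1=1$ and $t_{j+1}=t_j+s_j$. Here $s_j$ is the duration in Lemma 3 for the pair $(\mathbf a_j,\mathbf a_{j+1})$, with $\omega$ the value of $\omega_j$ after the $j$th change.

Let $Z_j$ be the state $z^{t_j}$, written in the coordinates in force just before the $j$th change. With $t_0=0$, inequality (5) gives

$$E_k\ge\|Z_j\|^2\qquad(t_{j-1}\le k<t_j). \tag{12}$$

**Proposition 1.** *Let $\eta$ be as in Lemma 4 with $\gamma=\sqrt\rho$. There are $\sigma,\delta_0>0$, depending only on $\rho$ and $\eta$, with the following property. Suppose that*

1. *link $j$ is resonant after the $j$th change, for every $j<m$;*
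2. *all frequencies are at most $\sigma^2$ at all times;*
3. *raising a group multiplies $S$ by at most $1+\delta_0$;*
4. *$\max\{1,s_1,\dots,s_{m-1}\}\le\delta_0\sqrt\kappa$.*

*Then $|\langle Z_j,\mathbf a_j\rangle|\ge(1-\eta)^j\rho^{J/2}$ for every $j\le m$, where $J$ is the number of lowered groups among $1,\dots,j-1$.*

*Proof.* We have $Z_{j+1}=A_jZ_j$ with $A_j=M_\kappa^{s_j}D_j$, where $M_\kappa$ uses the penalties after the $j$th change. The change of coordinates $D_j$ multiplies $x$ by $(S^{\rm new}/S^{\rm old})^{1/2}$ and $Y_j$ by $(\tau_{(j)}^{\rm new})^{-1/2}$. It commutes with $\Pi$ and has norm at most $\sqrt\rho$. Lemma 2, nonexpansiveness and condition 4 give

$$\|A_j-M^{s_j}D_j\Pi\|\le2\rho^{3/2}\delta_0 .$$

If group $j$ is lowered, then $D_j\Pi\mathbf a_j=\sqrt\rho\,\mathbf a_j$, and $D_j\Pi$ is nonexpansive on $\mathbf a_j^\perp$. In this case put $\gamma_j=\sqrt\rho$.

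If group $j$ is raised, then $\|D_j\Pi\|\le1+\delta_0$ and $\|D_j\Pi\mathbf a_j-\mathbf a_j\|\le\delta_0$. In this case put $\gamma_j=1$.

Choose the signs of $\mathbf a_2,\dots,\mathbf a_m$ successively according to Lemma 3. The two hypotheses on $A_j$ in Lemma 4 then hold with $C(\sqrt\sigma+\delta_0)$ in place of $\delta$.

For the first iteration, (10) and condition 2 give $\langle M\mathbf a_1,\mathbf a_1\rangle\ge1-C\sigma^2$. Hence $\|Z_1-\mathbf a_1\|\le C(\sigma+\delta_0)$. Choose $\sigma$ and $\delta_0$ so that all these errors are at most $\delta$, and apply Lemma 4. ∎

## 6. Lower bounds

Every schedule below is eventually constant, so it satisfies the convergence assumption of Xu et al. (2017).

### 6.1 Each node lowers its penalty once

**Theorem 3.** *Fix $V>0$. Consider the problems (9), with each node lowering its penalty once, from $1$ to $e^{-V}$.*

*(a) For every $N$, the supremum of $E_k/E_0$ over such runs and all $k$ is exactly $e^{NV}$.*

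*(b) For every $\nu>0$, the ratio $E_k/(k^{2-\nu}E_0)$ is unbounded over such runs, all $N$, and all $k\ge1$.*

*(c) For every $N\ge2$, some such run has $E_0=1$ and $\lim_{k\to\infty}k\|\bar v^k-\bar u_N^k\|\ge ce^{NV/2}$.*

*Proof.* Take $\rho=e^V$ and a small $\eta$, and let $\sigma$ be given by Proposition 1. Set $m=N$, $p_j=1$ and $\beta_j=\sigma^2\rho^{-j/2}$, and lower every group.

After the $j$th change, with $\bar\omega=\sigma^2/\sqrt{(1+2\sigma^2)S}$, the frequencies are

$$\omega_l=\bar\omega\rho^{-(l+1)/2}\quad(1\le l\le j),\qquad\omega_l=\bar\omega\rho^{-l/2}\quad(j<l\le N).$$

So condition 1 holds. Condition 2 follows from $\omega_l\le\beta_l$, and condition 3 is empty. The durations $s_j$ do not depend on $\kappa$, so condition 4 holds for a large finite $\kappa$. Proposition 1 gives

$$\|\lambda_N^{t_N}\|\ge(1-\eta)^N\rho^{(N-1)/2},\qquad E_{t_N}\ge\rho\|\lambda_N^{t_N}\|^2\ge\big((1-\eta)^2\rho\big)^N . \tag{13}$$

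Letting $\eta\to0$ and using Theorem 1 proves (a).

Summing the durations gives $t_N\le C_\eta\sqrt N\rho^{N/2}$, with $C_\eta$ independent of $N$. For (b) we may assume $\nu<2$. Choose $\eta$ with $(1-\eta)^2>\rho^{-\nu/2}$, and let $N\to\infty$ in (13).

For (c), note that $\lambda_N^0=0$, and that $\lambda_N^k\to0$ by Theorem 1. Then (8) gives $k(\bar v^k-\bar u_N^k)\to(1-\rho)\lambda_N^{t_N}$. Apply (13) with $(1-\eta)^N\ge1/2$. ∎

These runs have $C^\Pi=e^{NV}$, so the bound $E_k\le C^\Pi E_0$ cannot be improved by any constant factor.

Part (c) also applies to the variational inequality bound in Theorem 2 of Xu et al. (2017). Evaluate that bound at $u=v=0$, with a suitable unit multiplier supported on node $N$. Its left side is at most $-\|\bar v^k-\bar u_N^k\|$, and its three squared distances are at most $4$, $1$ and $1$. Any valid constant in that bound is therefore exponential in $N$.

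### 6.2 Raised and lowered groups alternate

The chain of Theorem 3 is exponentially slow, as Theorem 2(b) requires. Raising every other group restores the frequency that lowering removes.

**Proposition 2.** *Fix $V>0$. There are $\rho\in(1,\min\{2,e^V\}]$ and $m_0,C_0,c_0>0$ with the following property. Suppose the integers $m,N$ and the real numbers $\Lambda,\kappa$ satisfy*

$$m\ge m_0,\qquad N\ge m_0m,\qquad C_0\sqrt m\le\Lambda\le c_0\sqrt\kappa .$$

*Then there is a run on a problem (9), with $\lambda^0=\lambda^*$, in which each node changes its penalty at most once, by a factor $\rho^{\pm1}$, and*

$$E_k>\tfrac12\,\rho^{k/(28\Lambda)}E_0\qquad(0\le k\le m\Lambda/4). \tag{14}$$

*If $\Lambda=C_0\sqrt m$, the problem has $g=0$.*

*Proof.* Let $p$ be the least positive integer with $\rho=1+1/p\le e^V$. Fix $\eta$ as in Proposition 1, small enough that also $(1-\eta)^4\ge\rho^{-1/2}$. This fixes $\sigma$ and $\delta_0$. Set $C_0=1/\sigma$ and $c_0=\delta_0/7$, and take $m_0\ge p+1$.

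Let $\ell=\lfloor N/((p+1)m)\rfloor\ge1$. Odd groups have $\ell p$ nodes and are raised. Even groups have $\ell(p+1)$ nodes and are lowered. All scales equal $\beta=\sqrt m/(\sigma\Lambda)\le1$. If $\Lambda=C_0\sqrt m$, then $\beta=1$ and $g=0$. The initial state $\mathbf x_1$ has $\lambda^0=0$.

The weights $p_j\tau_{(j)}$ initially alternate between $\ell p$ and $\ell(p+1)$, and each change moves one weight to the other value. After the $j$th change, groups $j$ and $j+1$ share one value. Groups $j-1$ and $j+2$, when they exist, have the other value. So link $j$ is resonant.

All weights lie in $[N/(4m),N/m]$, and $S\in[N/2,2N]$. Consequently

$$\frac1{4\sigma\Lambda}\le\omega_j\le\frac2{\sigma\Lambda}\le\frac2{\sqrt m},\qquad\frac\Lambda2\le s_j\le7\Lambda .$$

Raising a group multiplies $S$ by at most $1+2/m$. All four conditions of Proposition 1 therefore hold if $m_0$ is large enough.

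Let $k\le m\Lambda/4$. Since $t_m\ge1+(m-1)\Lambda/2>k$, some $j\le m$ satisfies $t_{j-1}\le k<t_j$. Then $k\le7\Lambda(j-1)$, so

$$J=\lfloor(j-1)/2\rfloor\ge\frac k{14\Lambda}-\frac12 .$$

Using (12), Proposition 1 and $j\le2J+2$, we obtain

$$E_k\ge(1-\eta)^{4J+4}\rho^J\ge0.9^4\rho^{J/2}\ge0.9^4\,2^{-1/4}\rho^{k/(28\Lambda)} .$$

Since $0.9^4\,2^{-1/4}>1/2$, this proves (14). ∎

For odd $j$ we have $\mathbf a_j=\mathbf x_j$. So the exponential growth also occurs in the model error $\|v^{t_j}-v^*\|$.

### 6.3 Worst-case growth and iteration complexity

Consider all runs, in all dimensions, that have $N$ nodes and satisfy Assumptions 1 and 2. Let $W(N,k,\kappa)$ be the supremum of $E_k/E_0$. Let $K(N,\kappa,\epsilon)$ be the supremum of the first $k$ with $E_k\le\epsilon E_0$.

We will also use the elementary run with $f_i(u)=u^2/(2\sqrt\kappa)$, $g=0$, $\lambda^0=0$ and all penalties equal to $1$. It satisfies

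$$E_k=(1+\kappa^{-1/2})^{-2k}E_0\ge e^{-2k/\sqrt\kappa}E_0 . \tag{15}$$

**Theorem 4.** *Fix $V>0$. For all $N,k\ge1$ and $\kappa\in[1,\infty]$,*

$$c\min\{N,k^{2/3}\}-\frac{Ck}{\sqrt\kappa}-C\ \le\ \log W(N,k,\kappa)\ \le\ C\min\{N,k^{2/3}\}-\frac{ck}{\sqrt\kappa}.$$

*Proof.* The upper bound is Theorem 1. Since $W$ is nondecreasing in $\kappa$, it suffices to prove the lower bound for finite $\kappa$.

Let $m=\lfloor c_1\min\{N,k^{2/3}\}\rfloor$, where $c_1=\min\{1/m_0,(4/C_0)^{2/3}\}$. If $m<m_0$, then $\min\{N,k^{2/3}\}\le C$, and (15) suffices.

Otherwise put $\Lambda=4k/m$, which is at least $C_0\sqrt m$. If $\Lambda>c_0\sqrt\kappa$, then $\min\{N,k^{2/3}\}\le Ck/\sqrt\kappa$, and again (15) suffices. In the remaining case, (14) gives $E_k>\frac12\rho^{m/112}E_0$. ∎

**Theorem 5.** *Fix $V>0$. For all $N\ge1$, $1\le\kappa<\infty$ and $0<\epsilon\le1/2$,*

$$K(N,\kappa,\epsilon)=\Theta\Big(\sqrt\kappa\,\big(\min\{N,\kappa\}+\log(1/\epsilon)\big)\Big).$$

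*If $N\ge\kappa$, then $c\kappa^{3/2}$ iterations can be necessary to halve the error. This holds for ridge regression with $g=0$ and at most one penalty change per node.*

*Proof.* By Theorem 1, $E_k\le\epsilon E_0$ whenever

$$k\ge4R\sqrt\kappa\log(1/\epsilon)\quad\text{and}\quad k\ge\min\big\{4RVN\sqrt\kappa,\ (4R(A+2))^3\kappa^{3/2}\big\}.$$

This proves the upper bound.

The run (15) gives $K\ge\frac12\sqrt\kappa\log(1/\epsilon)$. Let $m=\lfloor c_2\min\{N,\kappa\}\rfloor$, where $c_2=\min\{1/m_0,(c_0/C_0)^2\}$. If $m<m_0$, then $\min\{N,\kappa\}\le C$, and this run already proves both lower bounds.

Otherwise apply Proposition 2 with $\Lambda=c_0\sqrt\kappa$. The error exceeds $E_0/2$ for all $k\le c_0m\sqrt\kappa/4$, so $K\ge c\sqrt\kappa\min\{N,\kappa\}$. Taking the larger of the two lower bounds gives the stated order.

If $N\ge\kappa$, we may instead take $\Lambda=C_0\sqrt m$. Then $g=0$ and $m\Lambda/4\ge c\kappa^{3/2}$. ∎

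The slowdown is caused by timing alone. If the same nodes make the same changes at one common iteration, then (5) gives $E_k\le e^Vq^{2k}E_0$, and $O(\sqrt\kappa\log(1/\epsilon))$ iterations suffice. On the examples with $g=0$, even gradient descent needs only $O(\kappa\log(1/\epsilon))$ rounds.

## 7. Conclusion

The shared budget in the analysis of adaptive consensus ADMM cannot be replaced by a constant budget per node without an exponential loss. Under per-node budgets we found the worst-case amplification exactly. We also determined the growth exponent and the iteration complexity up to constants.

Our schedules are chosen adversarially, and we do not claim that the spectral rule of Xu et al. (2017) generates them. The constants are not optimized, and the dimension of our examples grows with the length of the chain. The worst case in a fixed dimension remains open.

## References

Atenas, F., Bauschke, H. H., Dao, M. N., and Tam, M. K. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428, 2025.

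Boyd, S., Parikh, N., Chu, E., Peleato, B., and Eckstein, J. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3, 2011.

Chen, K., Sun, D., Yuan, Y., Zhang, G., and Zhao, X. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

Combettes, P. L. and Vũ, B. C. Variable metric forward-backward splitting with applications to monotone inclusions in duality. *Optimization*, 63, 2014.

Davis, D. Convergence rate analysis of primal-dual splitting schemes. *SIAM Journal on Optimization*, 25, 2015.

Giselsson, P. and Boyd, S. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62, 2017.

Gonçalves, M. L. N., Melo, J. G., and Marques Alves, M. Pointwise and ergodic convergence rates of a variable metric proximal ADMM. arXiv:1702.06626, 2017.

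He, B., Yang, H., and Wang, S. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *Journal of Optimization Theory and Applications*, 106, 2000.

He, B. and Yuan, X. On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers. *Numerische Mathematik*, 130, 2015.

Landau, L. D. and Lifshitz, E. M. *Mechanics*. Pergamon, 3rd edition, 1976.

Lorenz, D. A. and Tran-Dinh, Q. Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. *Computational Optimization and Applications*, 74, 2019.

Nishihara, R., Lessard, L., Recht, B., Packard, A., and Jordan, M. I. A general analysis of the convergence of ADMM. In *ICML*, 2015.

Song, C., Yoon, S., and Pavlovic, V. Fast ADMM algorithm for distributed optimization with adaptive penalty. arXiv:1506.08928, 2015.

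Xiao, S. Y. and Razaviyayn, M. Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads. arXiv:2612.08436, 2026.

Xu, Z., Taylor, G., Li, H., Figueiredo, M. A. T., Yuan, X., and Goldstein, T. Adaptive consensus ADMM for distributed optimization. In *ICML*, 2017. arXiv:1706.02869.

Zaupa, A. and Johansson, M. Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827, 2026.
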